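\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Qs}{Q_R^{\star}}

\begin{document}

\title{A One-Step Convergence Proof for Federated Q-Learning in Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the convergence theorem of Hwang and Hong for FedRQ, a robust federated Q-learning algorithm for heterogeneous environments. We divide the error of each agent by the learning rate and subtract a multiple of its Bellman residual at the optimum. In these coordinates, the local and global updates both preserve one fixed ball, and the theorem follows. The proof requires no client-drift lemma and no summation over past updates. It covers the same discount factors, communication periods, and learning rates as the original theorem, with a smaller constant. The original proof tacitly assumes that the learning rates are at most one and that the iterates always lie in $[0,1/(1-\gamma)]$. We need only the second condition, and only until the learning rate is first at most one. An example shows that it cannot be omitted. Without it, the stated bound still holds for all sufficiently large times.
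\end{abstract}

\begin{IEEEkeywords}
Federated reinforcement learning, robust Q-learning, heterogeneous environments, convergence analysis.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

In Federated Reinforcement Learning (FRL), $K$ agents learn a common policy without exchanging trajectories. In the tabular setting, each agent updates its own Q function, and a server averages these functions every $E$ steps. When the environments differ, the agents are pulled toward different fixed points between two averaging steps. A convergence proof must show that these pulls nearly cancel.

Hwang and Hong~\cite{hwang2025} introduced FedRQ, an algorithm of this type that optimizes the worst-case return over a set of transition dynamics. Their main result~\cite[Theorem~1]{hwang2025} concerns a discount factor $\gamma\in[0.2,1)$, a period $E>1$, and the learning rates
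\begin{equation}\label{eq:rate}
    \lambda_t=\frac{2}{(1-\gamma)(t+E)}.
\end{equation}
It bounds the distance from the averaged Q function $\bar Q_t$ to the optimal robust Q function $\Qs$ by
\begin{equation}\label{eq:HH}
    \|\bar Q_t-\Qs\|_\infty\le\frac{16\gamma(E-1)}{(1-\gamma)^3(t+E)}.
\end{equation}
In this paper, we derive \eqref{eq:HH} from an estimate for a single update of a single agent.

\subsection{Related Works}

The non-robust predecessor of FedRQ is QAvg, for which Jin et al.~\cite[Theorem~2]{jin2022} stated \eqref{eq:HH} with $E$ in place of $E-1$. The proof in~\cite{hwang2025} follows a pattern familiar from local stochastic gradient descent~\cite{stich2019,li2020}. One lemma shows that $\bar Q_t$ contracts toward $\Qs$ up to the \emph{client drift}, namely, the mean distance from the local Q functions to $\bar Q_t$. A second lemma bounds this drift by summing all updates since the last averaging step. That requires a uniform bound on the iterates and a comparison of the learning rates within a round. The two lemmas yield a scalar recursion, which is then solved by induction.

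For sampled transitions, Wang et al.~\cite{wang2025} extended the analysis of Woo et al.~\cite{woo2023} to heterogeneous environments, by unrolling the global error and bounding the local errors separately. They also proved a lower bound of order $E/((1-\gamma)t)$ for a wide range of learning rates. For constant learning rates, another approach treats a whole round as one contraction and then estimates the bias of its fixed point~\cite{malinovsky2020,mangold2025}.

The idea closest to our proof is due to Mishchenko, Khaled, and Richt\'arik~\cite{mishchenko2020,mishchenko2022}. In their analyses of random reshuffling and its federated version, the iterates are compared with moving points, obtained by adding to the optimum the gradient steps evaluated at the optimum. They work with smooth convex losses, the Euclidean norm, and a step size that is constant within each epoch. Our reference point is an analogue of theirs for Bellman operators. Subtracting the perturbation accumulated at the fixed point also appears in single-agent Q-learning~\cite{wainwright2019}, and normalizing an error by its expected rate is classical in stochastic approximation~\cite{chung1954}. What we add is a choice of shift and normalization under which FedRQ, with its varying learning rate, has a fixed invariant ball.

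\subsection{Contribution}

\begin{itemize}
    \item We prove \eqref{eq:HH} by checking that a ball is preserved. The local update takes one triangle inequality, and the global update takes only the convexity of the ball. Neither lemma of~\cite{hwang2025} is used or reproved, and the constant improves asymptotically by a factor of two.
    \item We clarify the hypotheses. The rates \eqref{eq:rate} can exceed one, and we show that \eqref{eq:HH} can then fail. Our theorem assumes less than the proof in~\cite{hwang2025} tacitly does. The same estimate gives \eqref{eq:HH} for all large $t$ from any initialization.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} recalls the model and the algorithm. Section~\ref{sec:main} contains the proof. Section~\ref{sec:large} treats learning rates above one, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

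We recall the setting of~\cite{hwang2025}. Throughout, $[K]:=\{1,\dots,K\}$, $\|\cdot\|$ is the maximum norm, and
\begin{equation*}
    H:=\frac{1}{1-\gamma},\qquad V_Q(s):=\max_{a}Q(s,a).
\end{equation*}

\subsection{Robust FRL with Environment Heterogeneity}

The $K$ environments share finite state and action spaces $\Sc$ and $\Ac$, a reward $r:\Sc\times\Ac\to[0,1]$, and a discount factor $\gamma\in(0,1)$. Environment $k$ has transition kernel $P_k$, and $\bar P:=\frac1K\sum_kP_k$. For a kernel $P$, we write $(PV)(s,a):=\sum_{s'}P(s'|s,a)V(s')$. Let $\Nc_k^s$ be the set of states $s'$ with $P_k(s'|s,a)>0$ for some $a$, and let $\Nc^s:=\bigcup_k\Nc_k^s$.

Fix a robustness level $\omega\in[0,1)$. The covering set $\Pc_\omega$ is the product, over all $(s,a)$, of the sets
\begin{equation*}
    \Pc_\omega^{(s,a)}:=\{(1-\omega)\bar P(\cdot|s,a)+\omega q: q\in\Delta(\Nc^s)\},
\end{equation*}
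where $\Delta(\Nc^s)$ denotes the distributions supported in $\Nc^s$. The function $\Qs(s,a)$ is the best worst-case discounted return from $(s,a)$ over $\Pc_\omega$. In particular, $0\le\Qs\le H$.

We use one external result, the robust Bellman equation~\cite{iyengar2005,nilim2005}, which is also the starting point of~\cite{hwang2025}. For a finite discounted model whose uncertainty set is a product of nonempty compact sets $\Pc^{(s,a)}$, it states that the optimal robust Q function satisfies $Q(s,a)=r(s,a)+\gamma\min_{p\in\Pc^{(s,a)}}\sum_{s'}p(s')V_Q(s')$. For $\Pc_\omega$, it reads
\begin{align}
    \Qs(s,a)={}&r(s,a)+\gamma(1-\omega)(\bar PV_{\Qs})(s,a)\nonumber\\
    &+\gamma\omega\min_{s'\in\Nc^s}V_{\Qs}(s').\label{eq:bellman}
\end{align}

\subsection{The FedRQ Algorithm}

Agent $k$ uses the operator
\begin{align}
    \Tc_kQ(s,a):={}&r(s,a)+\gamma(1-\omega)(P_kV_Q)(s,a)\nonumber\\
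    &+\gamma\omega\min_{s'\in\Nc_k^s}V_Q(s').\label{eq:Tk}
\end{align}
Maxima, minima, and expectations are $1$-Lipschitz in the maximum norm, so
\begin{equation}\label{eq:contraction}
    \|\Tc_kQ-\Tc_kQ'\|\le\gamma\|Q-Q'\|.
\end{equation}
Starting from $Q_1^1,\dots,Q_1^K$, FedRQ performs the following updates for $t=1,2,\dots$

\vspace{0.1cm}
\noindent{\bf Local update:} Every agent $k\in[K]$ computes
\begin{equation}\label{eq:local}
    \widetilde Q^k_{t+1}=(1-\lambda_t)Q_t^k+\lambda_t\Tc_kQ_t^k.
\end{equation}

\noindent{\bf Global update:} If $t\in\Ic_E:=\{E,2E,\dots\}$, every agent receives $Q^k_{t+1}=\frac1K\sum_{i}\widetilde Q^i_{t+1}$. Otherwise, $Q^k_{t+1}=\widetilde Q^k_{t+1}$.

\vspace{0.1cm}
For every $t$, we set $\bar Q_t:=\frac1K\sum_kQ_t^k$. The case $\omega=0$ is QAvg.

\section{Main Idea}\label{sec:main}

\subsection{A Moving Reference Point}

An agent located at $\Qs$ is displaced by $\lambda_tb_k$ in one local update, where
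\begin{equation*}
    b_k:=\Tc_k\Qs-\Qs
\end{equation*}
is its Bellman residual. After $j$ local updates, we therefore compare $Q_t^k$ with $\Qs+j\lambda_{t-1}b_k$, and we measure the difference in units of the latest learning rate $\lambda_{t-1}$. The residuals sum to zero, so these reference points average to exactly $\Qs$. Thus the shift disappears whenever the agents are averaged, and we never need to compare one agent with another.

\subsection{Theoretical Analysis}

The first assumption is Assumption~1 of~\cite{hwang2025}.

\begin{assumption}\label{as:support}(Common neighbors) For each $s\in\Sc$, the set $\Nc_k^s$ does not depend on $k$.
\end{assumption}

Let $m$ be the first time $t\ge1$ at which $\lambda_t\le1$.

\begin{assumption}\label{as:range}(Initial range) For all $k\in[K]$ and $1\le t\le m$, the entries of $Q_t^k$ lie in $[0,H]$.
\end{assumption}

Assumption~\ref{as:range} is not listed in the statement of~\cite[Theorem~1]{hwang2025}, but the proof there relies on more. It uses this range at \emph{every} time (step~(b) of its Lemma~2), and it uses $\lambda_t\le1$ at every time (the first inequality in the proof of its Lemma~1). When the latter holds, $m=1$, and Assumption~\ref{as:range} is just the usual initialization. Section~\ref{sec:large} shows that \eqref{eq:HH} is false if the assumption is omitted.

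\begin{theorem}\label{thm:main}(Convergence of FedRQ) Let $\gamma\in[0.2,1)$ and $E>1$, and let $\lambda_t$ be given by \eqref{eq:rate}. Under Assumptions~\ref{as:support} and~\ref{as:range}, for every $t\ge1$,
\begin{equation}\label{eq:main}
    \|\bar Q_t-\Qs\|\le\frac{8\gamma(E-1)}{(1-\gamma)^3(t+E-1)}.
\end{equation}
Since $t+E\le2(t+E-1)$, this implies \eqref{eq:HH}.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:bellman}, \eqref{eq:Tk}, and Assumption~\ref{as:support}, we have $b_k=\gamma(1-\omega)(P_k-\bar P)V_{\Qs}$. As $0\le V_{\Qs}\le H$, this gives
\begin{equation}\label{eq:b}
    \sum_{k=1}^K b_k=0,\qquad\|b_k\|\le\gamma H.
\end{equation}
Set $j_t:=0$ if $t\le m$ or $t-1\in\Ic_E$, and $j_t:=j_{t-1}+1$ otherwise, so that $0\le j_t\le E-1$. Define $Y_t^k$ by
\begin{equation}\label{eq:Y}
    Q_t^k-\Qs=\lambda_{t-1}\big(Y_t^k+j_tb_k\big).
\end{equation}
Then $\bar Q_t-\Qs=\frac{\lambda_{t-1}}{K}\sum_kY_t^k$. Hence, it suffices to show that every $Y_t^k$ lies in the ball
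\begin{equation*}
    B:=\{Y:\|Y\|\le M\},\qquad M:=4\gamma(E-1)H^2.
\end{equation*}

\noindent{\bf Start:} For $t\le m$, we have $1/\lambda_{t-1}\le E-1$, because $1/\lambda_0\le E/2$ and $\lambda_1,\dots,\lambda_{m-1}>1$. Thus $\|Y_t^k\|\le(E-1)H\le M$, by Assumption~\ref{as:range} and $\gamma\ge0.2$.

\vspace{0.1cm}
\noindent{\bf Local update:} Let $t\ge m$, and suppose that $Y_t^k\in B$ for all $k$. Put $\mu:=\lambda_{t-1}$ and $\alpha:=(1+\gamma)/2$. Since $1/\lambda_t-1/\mu=1-\alpha$, we have
\begin{equation}\label{eq:identity}
    (1-\lambda_t)\mu/\lambda_t=1-\alpha\mu,
\end{equation}
and this number is nonnegative because $\lambda_t\le1$. Substituting \eqref{eq:Y} and \eqref{eq:identity} into \eqref{eq:local} gives
\begin{equation}\label{eq:Z}
    \widetilde Q_{t+1}^k-\Qs=\lambda_t\big(Z^k+(j_t+1)b_k\big),
\end{equation}
where
\begin{equation*}
    Z^k:=(1-\alpha\mu)Y_t^k-\alpha\mu j_tb_k+(\Tc_kQ_t^k-\Tc_k\Qs).
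\end{equation*}
With $\theta:=(\alpha-\gamma)\mu=1/(t+E-1)$, we obtain
\begin{align}
    \|Z^k\|&\stackrel{(a)}{\le}(1-\alpha\mu+\gamma\mu)\|Y_t^k\|+(\alpha+\gamma)\mu j_t\|b_k\|\nonumber\\
    &\stackrel{(b)}{\le}(1-\theta)\|Y_t^k\|+\theta M,\label{eq:step}
\end{align}
where (a) uses \eqref{eq:contraction} and \eqref{eq:Y}, and (b) uses $\alpha+\gamma\le2$, $\mu=2H\theta$, and $j_t\|b_k\|\le(E-1)\gamma H$. Therefore, $Z^k\in B$.

\vspace{0.1cm}
\noindent{\bf Global update:} If $t\notin\Ic_E$, then \eqref{eq:Z} says that $Y_{t+1}^k=Z^k$. If $t\in\Ic_E$, then averaging \eqref{eq:Z} cancels the residuals, so $Y^k_{t+1}=\frac1K\sum_iZ^i$. In both cases $Y_{t+1}^k\in B$, since $B$ is convex.
\end{IEEEproof}

\begin{remark}(QAvg) When $\omega=0$, the minima in \eqref{eq:bellman} and \eqref{eq:Tk} drop out, and \eqref{eq:b} holds without Assumption~\ref{as:support}. Under the remaining hypotheses of Theorem~\ref{thm:main}, the proof thus also yields the bound of~\cite[Theorem~2]{jin2022}.
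\end{remark}

\section{Learning Rates Above One}\label{sec:large}

This section is not needed for the proof of Theorem~\ref{thm:main}. It explains the role of Assumption~\ref{as:range} when $\lambda_1>1$, that is, when $E+1<2H$.

\subsection{A Counterexample Without the Range Condition}

Take one state, two actions with rewards $1$ and $0$, $\gamma=0.99$, $E=2$, and $Q_1^k=0$. For any $K$ and $\omega$, Assumption~\ref{as:support} holds, all agents coincide, and $\Tc_kQ(a)=r(a)+\gamma\max_{a'}Q(a')$. Hence $\Qs=(100,99)$. Let $d_t$ be the first entry of $\bar Q_t-\Qs$ minus the second. Then
\begin{equation*}
    d_1=-1,\qquad d_{t+1}=(1-\lambda_t)d_t.
\end{equation*}
Since $\lambda_t=200/(t+2)>28$ for $t\le5$,
\begin{equation*}
    \|\bar Q_6-\Qs\|\ge|d_6|/2>27^5/2>7\times10^6.
\end{equation*}
The right-hand side of \eqref{eq:HH} at $t=6$ is $1.98\times10^6$. Thus no proof can establish \eqref{eq:HH} for all $t$ from Assumption~\ref{as:support} alone, even with zero initialization.

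\subsection{Guarantees Without the Range Condition}

Capping the learning rate at one restores the bound at all times. If the rate is left unchanged, the bound can fail only finitely often.

\begin{corollary}\label{cor:large} Let $E>1$, and let Assumption~\ref{as:support} hold.
\begin{itemize}
    \item[(i)] If $\gamma\in[0.2,1)$, $0\le Q_1^k\le H$ for all $k$, and FedRQ uses the rates $\min\{1,\lambda_t\}$, then \eqref{eq:main} holds for all $t\ge1$.
    \item[(ii)] If FedRQ uses the rates $\lambda_t$, then for every $\gamma\in(0,1)$ and every initialization,
    \begin{equation*}
        \limsup_{t\to\infty}\,(t+E)\|\bar Q_t-\Qs\|\le\frac{8\gamma(E-1)}{(1-\gamma)^3}.
    \end{equation*}
    In particular, \eqref{eq:HH} holds for all sufficiently large $t$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
(i) For $t<m$, the local update is an application of $\Tc_k$. This preserves the range $[0,H]$ because $1+\gamma H=H$, and so does averaging. Hence Assumption~\ref{as:range} holds. The proof of Theorem~\ref{thm:main} uses \eqref{eq:local} only for $t\ge m$, where the cap has no effect.

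(ii) Neither Assumption~\ref{as:range}, nor $\gamma\ge0.2$, nor $Y_t^k\in B$ was used to derive \eqref{eq:step}. With $D_t:=\max_k\|Y_t^k\|$, that inequality and the global update give
\begin{equation*}
    (t+E-1)(D_{t+1}-M)\le(t+E-2)(D_t-M)
\end{equation*}
for all $t\ge m$. Thus $\limsup_tD_t\le M$, and the claim follows from $\|\bar Q_t-\Qs\|\le\lambda_{t-1}D_t$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

We reduced the convergence theorem for FedRQ to the invariance of one ball. The argument rests on two properties of the local operators: they are contractions, and their residuals at the optimum sum to zero. Once these residuals are subtracted, each agent can be analyzed alone, one update at a time. It would be interesting to know whether the same coordinates also shorten the analysis of federated Q-learning with sampled transitions.

\end{document}
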